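\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\PO}{P_{\mathcal O}}
\newcommand{\B}{\mathcal B}
\newcommand{\tr}{{\rm tr}}
\newcommand{\card}{{\rm card}}
\newcommand{\toD}{\stackrel{D}{\longrightarrow}}

\begin{document}

\title{A Short Proof of Asymptotic Normality\\ for the Pairwise Hotelling Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The pairwise Hotelling tests of Hu, Tong and Genton examine high-dimensional mean vectors while inverting only $1\times1$ and $2\times2$ blocks of the sample covariance matrix. They rest on a central limit theorem whose known proof expands each inverse to a high order and then bounds the resulting moments case by case. We give a short proof that treats the one- and two-sample statistics together, under the null hypothesis and under local alternatives. A second-order expansion is enough, and one application of the Cauchy--Schwarz inequality replaces the case analysis. The proof also needs fewer assumptions. It uses twelve moments instead of at least eighteen, uses no inverse moments, and allows the dimension to grow at any subexponential rate.
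\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent copies of a random vector in $\mathbb R^p$ with mean $\mu$ and covariance matrix $\Sigma$. For a given $\mu_0$, consider the problem
\begin{equation}\label{H}
H_0:\mu=\mu_0\qquad\text{versus}\qquad H_1:\mu\ne\mu_0 .
\end{equation}
Hotelling's statistic $n(\bar X-\mu_0)^TS^{-1}(\bar X-\mu_0)$ is undefined when $p\ge n$, because the sample covariance matrix $S$ has rank less than $n$. Many tests therefore put another weight matrix in place of $S^{-1}$. Those relevant here form three groups.

\begin{enumerate}
\item[(1)] \emph{Known weights.} Bai and Saranadasa (1996) and Chen and Qin (2010) used the identity matrix and obtained normal limits by martingale methods. Wang and Xu (2022) analyzed the Chen--Qin statistic by the replacement method of Lindeberg (1922).

\item[(2)] \emph{Estimated diagonal weights.} Park and Ayyala (2013) weighted the product of two observations by inverse variances computed from the other observations. Feng and Sun (2015) gave a shift-invariant version, drawing on the remainder estimates of Park and Ayyala.

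\item[(3)] \emph{Estimated block weights.} Feng et al.\ (2017) summed Hotelling statistics over small blocks of covariates. Hu, Tong and Genton (2020), henceforth HTG, used singletons and possibly overlapping pairs selected by Kendall's tau. This is the pairwise Hotelling's test (PHT).
\end{enumerate}

The main result of HTG is the asymptotic normality of the PHT statistic: their Theorem 2.2 for one sample and Theorem 3.2 for two. (All comparisons are with the arXiv version; we know of no other proof.) Its difficult part is the error caused by estimating the weights. HTG expand each inverse in a power series and add the truncation errors over the blocks without using cancellation. The order $m_0\ge4$ of the series must then increase with the growth exponent of $p$. The retained terms are bounded by classifying the overlaps of four sample indices, splitting each sample covariance matrix accordingly, and examining the possible exponents.

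Two observations remove this work. First, the truncation error is itself independent of the two observations left out. Under the null hypothesis of zero means its contribution is therefore centered, and has square-root cancellation across blocks. Thus the series can stop at order two, whatever the size of $p$. Second, each retained term is a polynomial of degree at most six. Such terms are almost orthogonal, by a short argument (Lemma~\ref{orth}) that never evaluates a mixed moment.

We keep the outline of HTG: control the screening by Hoeffding's inequality, compare with the statistic having population weights, and sum over blocks by mixing. Our three remainder terms have the orders that appear for diagonal weights in Feng and Sun (2015). The other devices are classical and are credited where they are used. The limit theorem is proved from Hoeffding's inequality, a standard moment inequality for sums, and Lyapunov's theorem. No result on high-dimensional tests is quoted.

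Sections 2 and 3 define the one- and two-sample statistics and state the theorems. Section 4 concludes. Appendix A contains two lemmas, and Appendix B proves asymptotic normality. Appendix C, on which that proof does not depend, shows that our lower requirement on the dimension is necessary.

\section{One-Sample Test}

This section concerns problem (\ref{H}). The dimension and the distribution of the data may depend on $n$, while all constants are independent of $n$.

\subsection{Pairwise Hotelling's test statistic}

Kendall's sample correlation between covariates $i\ne j$ is
\[
\hat r_{ij}=\binom n2^{-1}\sum_{k<l}{\rm sgn}(X_{ki}-X_{li})\,{\rm sgn}(X_{kj}-X_{lj}).
\]
Put $r_{ij}=E\hat r_{ij}$, $\tau_{ij}=|r_{ij}|$ and $\hat\tau_{ij}=|\hat r_{ij}|$. For a threshold $\tau_0$, define the family of \emph{blocks}
\[
\B=\big\{\{i,j\}:i<j,\ \tau_{ij}>\tau_0\big\}\cup\big\{\{i\}:\tau_{ij}<\tau_0\text{ for all }j\ne i\big\}.
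\]
Its two parts are the sets $A_1$ and $A_2$ of HTG. Define $\hat\B$ in the same way from the $\hat\tau_{ij}$.

Let $P_b$ be the matrix that extracts the coordinates in a block $b$. Write $v_b=P_bv$ for a vector and $M_b=P_bMP_b^T$ for a matrix. Let $S^{(s,t)}$ be the sample covariance matrix computed after deleting $X_s$ and $X_t$. The population and estimated weights are
\begin{equation}\label{weights}
\PO=\sum_{b\in\B}P_b^T\Sigma_b^{-1}P_b,\qquad
\widehat P^{(s,t)}=\sum_{b\in\hat\B}P_b^T\big(S_b^{(s,t)}\big)^{-1}P_b,
\end{equation}
and the PHT statistic is
\[
T_1(\tau_0)=\frac1{n(n-1)}\sum_{s\ne t}(X_s-\mu_0)^T\widehat P^{(s,t)}(X_t-\mu_0).
\]
If one of the inverses does not exist, the statistic may be given any value. We write $\delta=\mu-\mu_0$ and $\Lambda=\Sigma^{1/2}\PO\Sigma^{1/2}$.

\subsection{Asymptotic results}

As in HTG, an observation has the form
\begin{equation}\label{model}
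X=\Gamma Z+\mu,\qquad \Gamma\Gamma^T=\Sigma,\quad EZ=0,\quad{\rm Var}(Z)=I,\quad EZ_j^4=3+\Delta,
\end{equation}
where $\Delta$ is a constant. Mixed moments of distinct coordinates of $Z$ are assumed to factorize up to total order four (HTG assume order eight). We also suppose that the following hold, with constants $K\ge1$ and $\epsilon_0>0$.

\begin{itemize}
\item[(C1)] The eigenvalues of $\Sigma$ lie in $[1/K,K]$.
\item[(C2)] If $b,b'\subset\{1,\ldots,p\}$ have at most two elements each, then square-integrable functions of $X_b$ and of $X_{b'}$ have correlation at most $Ke^{-{\rm dist}(b,b')}$ in absolute value. Here ${\rm dist}(b,b')=\min_{i\in b,\,j\in b'}|i-j|$.
\item[(C3)] For each $i$, at most $K$ indices $j\ne i$ have $\tau_{ij}>\tau_0$. Moreover, $|\tau_{ij}-\tau_0|\ge\epsilon_0$ for all $i\ne j$.
\item[(C4)] Every coordinate of $X-\mu$ has twelfth moment at most $K$.
\item[(C5)] $\delta^T\PO\delta=o(\sqrt{p/n})$.
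\end{itemize}

These conditions follow from the hypotheses of Theorem 2.2 of HTG. Conditions (C1) and (C2) are theirs. Condition (C3) follows from their sparsity condition at a level $\tau^*\le\tau_0$ and their separation of the $\tau_{ij}$ from $\tau_0$. As in their proof, separation is understood to exclude $\tau_{ij}=\tau_0$; otherwise $\PO$ could be zero. Condition (C4) replaces their bounds on moments of order $4m_0+2\ge18$ and on eighth moments of the inverse sample covariance blocks. Condition (C5) is the first half of theirs, which they write in terms of $\mu$ and use after normalizing $\mu_0$ to $0$. Their coordinatewise bound on $\delta$ is not needed.

\begin{thm}\label{one}
Assume model (\ref{model}), conditions (C1)--(C5) and $\log p=o(n)$. In the ``large $p$ small $n$'' regime $n=O(p)$,
\begin{equation}\label{clt1}
\frac{T_1(\tau_0)-\delta^T\PO\delta}{\sqrt{2n^{-2}\tr(\Lambda^2)}}\toD N(0,1)\quad\text{as }n\to\infty .
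\end{equation}
More generally, without assuming $n=O(p)$, (\ref{clt1}) holds if and only if
\begin{equation}\label{dim1}
p\to\infty\quad\text{and}\quad\delta^T\PO\delta=o(p/n).
\end{equation}
\end{thm}

Appendix B proves that (\ref{dim1}) is sufficient, and Appendix C that it is necessary. If $n=O(p)$, then $\sqrt{p/n}=O(p/n)$, so (\ref{dim1}) follows from (C5). HTG adopt the ``large $p$ small $n$'' setting at the start of their Section 2 and do not repeat it in their theorem. By the equivalence above, Theorem~\ref{one} also covers every smaller dimension for which their conclusion is true. Their upper restriction $p=o(n^{m_0-1})$ implies $\log p=o(n)$.

\section{Two-Sample Test}

Now let $X_1,\ldots,X_{n_1}$ and $Y_1,\ldots,Y_{n_2}$ be independent i.i.d.\ samples with means $\mu_1$ and $\mu_2$. The null hypothesis is $\mu_1=\mu_2$. As in HTG, the populations share the covariance matrix $\Sigma$ and the Kendall correlations $r_{ij}$, and $n_1/N$ has a limit in $(0,1)$, where $N=n_1+n_2$.

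\subsection{Pairwise Hotelling's test statistic}

Keep $\B$, $\PO$ and $\Lambda$, and put $\delta=\mu_2-\mu_1$. Form $\hat\B$ from $\hat\tau_{ij}=(n_1|\hat r_{ij,1}|+n_2|\hat r_{ij,2}|)/N$, where $\hat r_{ij,g}$ is computed in group $g$. List the $X$'s and then the $Y$'s as $W_1,\ldots,W_N$.

To define $S^{(s,t)}$, delete $W_s$ and $W_t$ and average the sample covariance matrices of the two groups, with weights proportional to their remaining sizes. This one rule gives the three pooled matrices $S_{1*}^{(s,t)}$, $S_{2*}^{(s,t)}$ and $S_{12,*}^{(s,t)}$ of HTG. With $\widehat P^{(s,t)}$ as in (\ref{weights}), their statistic is
\begin{equation}\label{T}
T_2(\tau_0)=\sum_{s\ne t}a_{st}W_s^T\widehat P^{(s,t)}W_t,
\end{equation}
where $a_{st}=1/\{n_g(n_g-1)\}$ if $s$ and $t$ both belong to group $g$, and $a_{st}=-1/(n_1n_2)$ if they belong to different groups.

\subsection{Asymptotic results}

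The condition on the means becomes
\begin{itemize}
\item[(C5$'$)] $\mu_1^T\PO\mu_1+\mu_2^T\PO\mu_2=o(\sqrt{p/N})$.
\end{itemize}
By the triangle inequality for $v\mapsto(v^T\PO v)^{1/2}$, this is equivalent to the bounds on $\mu_1^T\PO\mu_1$ and $\delta^T\PO\delta$ in condition (C5$'$) of HTG.

\begin{thm}\label{two}
Assume that each population satisfies model (\ref{model}) and conditions (C1)--(C4), that (C5$'$) holds, and that $\log p=o(N)$. If $N=O(p)$, then
\begin{equation}\label{clt2}
\frac{T_2(\tau_0)-\delta^T\PO\delta}{\sqrt{\phi(n_1,n_2)\tr(\Lambda^2)}}\toD N(0,1)\quad\text{as }N\to\infty,
\end{equation}
where $\phi(n_1,n_2)=2/\{n_1(n_1-1)\}+2/\{n_2(n_2-1)\}+4/(n_1n_2)$. More generally, without assuming $N=O(p)$, (\ref{clt2}) holds if and only if
\begin{equation}\label{dim2}
p\to\infty\quad\text{and}\quad\delta^T\PO\delta=o(p/N).
\end{equation}
\end{thm}

Again, (\ref{dim2}) is automatic when $N=O(p)$. The comparison in Section 2.2 carries over, so this result contains Theorem 3.2 of HTG. It is proved together with Theorem~\ref{one}.

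\section{Conclusion}

Both PHT statistics differ by a negligible amount from a quadratic form with nonrandom weights. The reason is that each estimated weight is independent of the two observations it multiplies, and is within order $N^{-3/2}$ of a polynomial of degree four. Given these two facts, orthogonality over observations and mixing over covariates bound the difference. We have not revisited the separate problems of estimating $\tr(\Lambda^2)$ and of choosing $\tau_0$ from the data.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6, 311--329.
\item Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 19--42.
\item Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.
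\item Cs\'aki, P. and Fischer, J. (1963). On the general notion of maximal correlation. \emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.} 8, 27--51.
\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596.
\item Feng, L. and Sun, F. (2015). A note on high dimensional two sample mean test. arXiv:1502.05455.
\item Feng, L., Zou, C., Wang, Z. and Zhu, L. (2017). Composite $T^2$ test for high-dimensional data. \emph{Statist. Sinica} 27, 1419--1436.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\item Hu, Z., Tong, T. and Genton, M. G. (2020). A pairwise Hotelling method for testing high-dimensional mean vectors. arXiv:2003.04636. Journal version: \emph{Statist. Sinica} 34 (2024), 229--256.
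\item Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.} 15, 211--225.
\item Madiman, M. and Barron, A. (2007). Generalized entropy power inequalities and monotonicity properties of information. \emph{IEEE Trans. Inform. Theory} 53, 2317--2329.
\item Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166, 1175--1194.
\item Park, J. and Ayyala, D. N. (2013). A test for the mean vector in large dimension and small samples. \emph{J. Statist. Plann. Inference} 143, 929--943.
\item Wang, R. and Xu, W. (2022). An approximate randomization test for high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances. arXiv:2108.01860.
\item Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.} 28, 100--113.
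\end{list}}

\appendix

\section{Some preliminary results}

Throughout, $N$ is large and $c,C$ denote positive constants. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|F\|_r=(E|F|^r)^{1/r}$, and $\succeq$ for the positive semidefinite order.

In the one-sample problem, put $N=n$, $W_s=X_s-\mu_0$ and $a_{st}=1/\{n(n-1)\}$. Both statistics then have the form (\ref{T}), and we call either one $T$. In both cases set $a_{ss}=0$ and
\[
m_s=EW_s,\qquad\xi_s=W_s-m_s,\qquad\sigma^2=2\,\tr(\Lambda^2)\sum_{s\ne t}a_{st}^2 .
\]
The factor $2\sum a_{st}^2$ equals $2/\{n(n-1)\}$ or $\phi(n_1,n_2)$. Hence $\sigma$ may be used as the denominator in both theorems. Let $\eta$ be the left side of (C5) or (C5$'$), so that $\eta=o(\sqrt{p/N})$.

By (C3), each coordinate lies in at least one and at most $K$ blocks. Since $v^T\PO v=\sum_{b\in\B}v_b^T\Sigma_b^{-1}v_b$, condition (C1) shows that the eigenvalues of $\PO$, and hence those of $\Lambda$, lie in $[c,C]$. Thus
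\begin{equation}\label{orders}
\card(\B)\le Kp,\qquad|a_{st}|\asymp N^{-2}\ \ (s\ne t),\qquad\sigma\asymp\sqrt p/N .
\end{equation}

We use two classical inequalities. If $U$ is a $U$-statistic of order two in $m$ i.i.d.\ variables, with kernel bounded in absolute value by $M$, then (Hoeffding, 1963, Section 5)
\begin{equation}\label{hoeff}
\Pr(|U-EU|\ge u)\le2\exp\{-\lfloor m/2\rfloor u^2/(2M^2)\},\qquad u>0.
\end{equation}
If $r\ge2$ and the $d_k$ are independent and centered, or more generally are martingale differences, then the inequalities of Burkholder (1973) and Minkowski give
\begin{equation}\label{mom}
\Big\|\sum_kd_k\Big\|_r^2\le C_r\sum_k\|d_k\|_r^2 .
\end{equation}

The first lemma handles sums over observations. It uses the orthogonal decomposition of Hoeffding (1948) and Efron and Stein (1981), with a counting step like that in the variance drop lemma of Madiman and Barron (2007). Let $E_s$ denote integration over $W_s$ alone.

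\begin{lemma}\label{orth}
Let $(F_\alpha)$ be a finite family, each member being a finite sum of square-integrable functions that involve at most $d$ of $W_1,\ldots,W_N$. Let $J_\alpha\subset\{1,\ldots,N\}$ be sets, possibly empty, with $E_sF_\alpha=0$ for all $s\in J_\alpha$. If no set occurs more than $M$ times among the $J_\alpha$, then
\[
\Big\|\sum_\alpha F_\alpha\Big\|_2^2\le2^dM\sum_\alpha\|F_\alpha\|_2^2 .
\]
\end{lemma}

\begin{proof}
The $E_s$ are commuting orthogonal projections. Hence the operators $\pi_A=\prod_{s\in A}(1-E_s)\prod_{s\notin A}E_s$, $A\subset\{1,\ldots,N\}$, are mutually orthogonal projections that sum to the identity. The hypotheses give $\pi_AF_\alpha=0$ unless $J_\alpha\subset A$ and $\card(A)\le d$. For a fixed $A$, at most $2^dM$ of the $\pi_AF_\alpha$ are therefore nonzero. By the Cauchy--Schwarz inequality, $\|\sum_\alpha\pi_AF_\alpha\|_2^2\le2^dM\sum_\alpha\|\pi_AF_\alpha\|_2^2$. Now sum over $A$.
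\end{proof}

The second lemma handles sums over blocks. Its first step is the tensorization of maximal correlation (Cs\'aki and Fischer, 1963; Witsenhausen, 1975).

\begin{lemma}\label{mix}
For each $b\in\B$, let $f_b$ be a centered square-integrable function of $W_{1,b},\ldots,W_{N,b}$. Then $\|\sum_bf_b\|_2^2\le C\sum_b\|f_b\|_2^2$.
\end{lemma}

\begin{proof}
Put $\rho_{bb'}=Ke^{-{\rm dist}(b,b')}$ and $d_{b,k}=E(f_b\mid W_1,\ldots,W_k)-E(f_b\mid W_1,\ldots,W_{k-1})$. Given $W_1,\ldots,W_{k-1}$, the variable $d_{b,k}$ is a centered function of $W_{k,b}$. Applying (C2) conditionally, and then the Cauchy--Schwarz inequality, we get
\[
|Ef_bf_{b'}|=\Big|\sum_kEd_{b,k}d_{b',k}\Big|\le\rho_{bb'}\sum_k\|d_{b,k}\|_2\|d_{b',k}\|_2\le\frac{\rho_{bb'}}2\big(\|f_b\|_2^2+\|f_{b'}\|_2^2\big).
\]
Each coordinate lies in at most $K$ blocks, so $\sum_{b'}\rho_{bb'}\le2K^2\sum_{j\in\mathbb Z}e^{-|j|}$. Summing over $b$ and $b'$ completes the proof.
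\end{proof}

\section{Proofs of Theorems \ref{one} and \ref{two}: sufficiency}

Let $T^\circ=\sum_{s\ne t}a_{st}W_s^T\PO W_t$ be the statistic with population weights. Parts I and II show, without using (\ref{dim1}) or (\ref{dim2}), that
\begin{equation}\label{reduce}
T-T^\circ=o_p(\sigma).
\end{equation}
Part III finds the limit of $T^\circ$.

For a block $b\in\B$, which we suppress in the notation, put
\[
x_s=\Sigma_b^{-1/2}\xi_{s,b},\qquad\nu_s=\Sigma_b^{-1/2}m_{s,b},\qquad\widetilde S_{st}=\Sigma_b^{-1/2}S_b^{(s,t)}\Sigma_b^{-1/2}.
\]
Then $Ex_s=0$, $Ex_sx_s^T=I$, and $\|x_s\|_{12}\le C$ by (C1) and (C4). The matrix $\widetilde S_{st}$ is a convex combination of at most two sample covariance matrices. Each of these is computed from at least $cN$ i.i.d.\ vectors $x_k$ with $k\ne s,t$.

\subsection*{Part I: An event of high probability}

Let $\Omega$ be the event that $\hat\B=\B$ and that $\widetilde S_{st}\succeq I/2$ for all $b\in\B$ and $s\ne t$. We claim that
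\begin{equation}\label{good}
\Pr(\Omega^c)\le C(p^2+pN^2)e^{-cN}\to0 .
\end{equation}

By (\ref{hoeff}), outside an event of probability $Cp^2e^{-cN}$, every sample Kendall correlation differs from its mean by less than $\epsilon_0$. Then $\hat\B=\B$ by (C3).

For the second requirement we use the familiar fact that nonnegative summands may be truncated when bounding a lower tail (compare Oliveira, 2016). A sample covariance matrix of the $x_k$ is a $U$-statistic with kernel $h=(x-x')(x-x')^T/2\succeq0$, where $Eh=I$. It dominates the $U$-statistic with kernel $h_M=h\,1\{|h|\le M\}$. Choose a constant $M$ so large that $|I-Eh_M|\le E|h|^2/M\le1/4$. Apply (\ref{hoeff}) with $u=1/8$ to each of the at most four entries. Outside an event of probability $Ce^{-cN}$, the truncated statistic is within $1/4$ of $Eh_M$, and so dominates $I/2$. A union bound over $b$, $s$, $t$ and the groups gives (\ref{good}), since $\log p=o(N)$.

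\subsection*{Part II: Proof of (\ref{reduce})}

Fix $b$ and define
\[
H_{st}=I-\widetilde S_{st},\qquad G_{st}=H_{st}^3\,\widetilde S_{st}^{-1}\,1\{\widetilde S_{st}\succeq I/2\},\qquad D_{st}=H_{st}+H_{st}^2+G_{st},
\]
where $G_{st}=0$ when the indicator vanishes. These matrices are symmetric, are unchanged when $s$ and $t$ are exchanged, and do not involve $W_s$ or $W_t$. The identity $(I+H+H^2)(I-H)=I-H^3$ shows that $D_{st}=\widetilde S_{st}^{-1}-I$ on $\Omega$. Since $\Sigma_b^{-1/2}W_{s,b}=x_s+\nu_s$, we have on $\Omega$
\begin{equation}\label{split}
T-T^\circ=\sum_{b\in\B}(R_{b,2}+2R_{b,1}+R_{b,0}),\qquad R_{b,r}=\sum_{s\ne t}a_{st}\,u_s^TD_{st}v_t .
\end{equation}
Here $(u_s,v_t)$ stands for $(x_s,x_t)$, $(x_s,\nu_t)$ or $(\nu_s,\nu_t)$ according as $r=2$, $1$ or $0$. The $R_{b,r}$ are defined on the whole probability space, and we estimate them there.

A sample covariance matrix of $m$ of the $x_k$ equals $\frac m{m-1}(m^{-1}\sum x_kx_k^T-\bar x\bar x^T)$. Applying (\ref{mom}) entrywise gives $\|m^{-1}\sum x_kx_k^T-I\|_6+\|\bar x\|_{12}\le Cm^{-1/2}$. Hence $\|H_{st}\|_6\le CN^{-1/2}$. As $|G_{st}|\le2|H_{st}|^3$, it follows that $\|H_{st}+H_{st}^2\|_2\le CN^{-1/2}$ and $\|G_{st}\|_2\le CN^{-3/2}$.

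Put $\kappa_b=\max_s|\nu_s|$, and split the summand of $R_{b,r}$ into
\[
F_{st}=a_{st}\,u_s^T(H_{st}+H_{st}^2)v_t\qquad\text{and}\qquad F'_{st}=a_{st}\,u_s^TG_{st}v_t .
\]
In each product, the two vectors and the matrix are independent. Therefore
\[
\|F_{st}\|_2\le C\kappa_b^{2-r}N^{-5/2},\qquad\|F'_{st}\|_2\le C\kappa_b^{2-r}N^{-7/2}.
\]
The variable $F_{st}$ is a polynomial of degree at most six in the $x_k$, and its monomials are square integrable. Lemma~\ref{orth} applies with $d=6$, $M=2N^{2-r}$, and $J_{st}=\{s,t\}$, $\{s\}$ or $\emptyset$ for $r=2$, $1$ or $0$. It gives
\[
\Big\|\sum_{s\ne t}F_{st}\Big\|_2^2\le CN^{2-r}\cdot N^2\cdot\kappa_b^{4-2r}N^{-5}=C\kappa_b^{4-2r}N^{-r-1}.
\]
The triangle inequality gives $\|\sum_{s\ne t}F'_{st}\|_2\le C\kappa_b^{2-r}N^{-3/2}$. Consequently,
\begin{equation}\label{block}
\|R_{b,r}\|_2\le C\kappa_b^{2-r}N^{-(r+1)/2},\qquad r=0,1,2.
\end{equation}

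It remains to sum over blocks. The variables $R_{b,2}$ and $R_{b,1}$ depend only on the coordinates in $b$. They are centered, because $x_s$ is centered and independent of $D_{st}v_t$. We use Lemma~\ref{mix} for these two, and the triangle inequality for $R_{b,0}$. Since $\sum_b|\nu_s|^2=m_s^T\PO m_s$ and $m_s$ is constant within each group, $\sum_b\kappa_b^2\le\eta$. Thus (\ref{orders}) and (\ref{block}) yield
\[
\frac1\sigma\Big\|\sum_{b\in\B}(R_{b,2}+2R_{b,1}+R_{b,0})\Big\|_2\le C\bigg(\frac1{\sqrt N}+\sqrt{\frac\eta p}+\eta\sqrt{\frac Np}\bigg).
\]
The right side tends to zero because $\eta=o(\sqrt{p/N})$. With (\ref{good}) and (\ref{split}), this proves (\ref{reduce}).

\subsection*{Part III: The limit of $T^\circ$}

We have $\sum_ta_{st}m_t=w_s\delta$ and $\sum_sw_sm_s=\delta$. Here $w_s=1/n$ for one sample, while for two samples $w_s=-1/n_1$ in the first group and $w_s=1/n_2$ in the second. Hence
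\begin{equation}\label{LQ}
T^\circ-\delta^T\PO\delta=L+Q,\qquad L=2\sum_sw_s\xi_s^T\PO\delta,\qquad Q=\sum_{s\ne t}a_{st}\xi_s^T\PO\xi_t .
\end{equation}
By independence and the eigenvalue bounds,
\begin{equation}\label{lin}
EL^2/\sigma^2\asymp(N/p)\,\delta^T\PO\delta .
\end{equation}

We treat $Q$ by Lindeberg's method, as Wang and Xu (2022) treat the Chen--Qin statistic. Let $g_1,\ldots,g_N$ be i.i.d.\ $N_p(0,\Sigma)$ vectors, independent of the data. Model (\ref{model}) gives $E(y^TZ)^4=3|y|^4+\Delta\sum_jy_j^4$. Taking $y=\Gamma^Tv$, we obtain
\begin{equation}\label{four}
\|v^T\xi_s\|_4+\|v^Tg_s\|_4\le C|v|\qquad\text{for all }v\in\mathbb R^p.
\end{equation}

Let $Q_k$ be $Q$ with $\xi_1,\ldots,\xi_k$ replaced by $g_1,\ldots,g_k$. Then $Q_{k-1}=B_k+\xi_k^TV_k$ and $Q_k=B_k+g_k^TV_k$, where
\[
V_k=2\sum_{t<k}a_{kt}\PO g_t+2\sum_{t>k}a_{kt}\PO\xi_t
\]
and $(B_k,V_k)$ is independent of $(\xi_k,g_k)$. By (\ref{mom}) and (\ref{four}), each coordinate of $V_k$ satisfies $\|V_{kj}\|_4^2\le CN^{-3}$. Thus $\|V_k\|_4^2\le\sum_j\|V_{kj}\|_4^2\le CpN^{-3}$. Using (\ref{four}) conditionally on $V_k$, we get
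\begin{equation}\label{incr}
\|\xi_k^TV_k\|_4+\|g_k^TV_k\|_4\le C\sigma N^{-1/2}.
\end{equation}
For real $u$, expand $e^{iuQ_{k-1}/\sigma}$ and $e^{iuQ_k/\sigma}$ to second order about $B_k$. The two Taylor polynomials have the same expectation, since $\xi_k$ and $g_k$ have the same mean and covariance matrix. By (\ref{incr}), each remainder has expected modulus at most $C|u|^3N^{-3/2}$. Summing over $k$ gives
\begin{equation}\label{swap}
\big|Ee^{iuQ/\sigma}-Ee^{iuQ_N/\sigma}\big|\le C|u|^3N^{-1/2}.
\end{equation}

Finally, $Q_N/\sigma$ is the quadratic form with matrix $\sigma^{-1}(a_{st})\otimes\Lambda$ in the standard normal vector $(\Sigma^{-1/2}g_s)_{s\le N}$. This matrix has trace zero, since $a_{ss}=0$. If $\gamma_l$ are its eigenvalues, then for some independent standard normal variables $z_l$,
\begin{equation}\label{chi}
Q_N/\sigma=\sum_l\gamma_l(z_l^2-1),\qquad2\sum_l\gamma_l^2=1,\qquad\max_l\gamma_l^2\le\frac{\lambda_{\max}(\Lambda)^2}{2\,\tr(\Lambda^2)}\le\frac Cp .
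\end{equation}

Now assume (\ref{dim1}) or (\ref{dim2}). Then $\sum_l|\gamma_l|^3\to0$, so $Q_N/\sigma\toD N(0,1)$ by Lyapunov's theorem. By (\ref{swap}), $Q/\sigma$ has the same limit, and by (\ref{lin}), $L=o_p(\sigma)$. Together with (\ref{reduce}) and (\ref{LQ}), this proves (\ref{clt1}) and (\ref{clt2}).\hfill$\Box$

\section{Proofs of Theorems \ref{one} and \ref{two}: necessity}

Suppose that (\ref{clt1}) or (\ref{clt2}) holds. By (\ref{reduce}) and (\ref{LQ}), $(L+Q)/\sigma\toD N(0,1)$. Independence and centering give $EQ^2=\sigma^2$ and $E(LQ)=0$. In particular, $Q/\sigma$ is tight, and hence so is $L/\sigma$.

By (\ref{mom}) and (\ref{four}), $\|L\|_4\le C\|L\|_2$. The Paley--Zygmund inequality then gives $\Pr(L^2\ge EL^2/2)\ge c$, so tightness forces $\|L\|_4\le C\|L\|_2=O(\sigma)$. Next, $Q$ is the sum of the martingale differences $2\xi_k^T\sum_{t<k}a_{kt}\PO\xi_t$. These obey the bound in (\ref{incr}), by the same proof, so (\ref{mom}) gives $\|Q\|_4\le C\sigma$. Thus $(L+Q)/\sigma$ has bounded fourth moments, and its second moment $1+EL^2/\sigma^2$ must tend to $1$. By (\ref{lin}), $\delta^T\PO\delta=o(p/N)$.

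It follows that $Q/\sigma\toD N(0,1)$. By (\ref{swap}) and (\ref{chi}),
\[
\sum_l\Big\{\gamma_l^2-\frac14\log(1+4\gamma_l^2)\Big\}=\frac12+\log\big|Ee^{iQ_N/\sigma}\big|\to0 .
\]
Each summand is nonnegative and strictly increasing in $|\gamma_l|$, so $\max_l|\gamma_l|\to0$. On the other hand, the Rayleigh quotient of $(a_{st})$ at the vector $({\rm sgn}\,w_s)_{s\le N}$ equals $N^{-1}\sum_{s\ne t}|a_{st}|\ge1/N$. Hence $\max_l|\gamma_l|\ge c/(N\sigma)\ge c/\sqrt p$, and therefore $p\to\infty$.\hfill$\Box$

\end{document}
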